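\documentclass[11pt,fleqn,leqno]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb,braket,enumitem,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{im}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\aQ}{\widetilde{\mathrm{Q}}}
\setlist[enumerate]{label=\upshape(\roman*),itemsep=1pt}

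\title{Short proofs for the quantum asymptotic spectra\\ of graphs and non-commutative graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the two main results of Li and Zuiddam (IEEE Trans.\ Inf.\ Theory, 2021) on quantum Shannon capacities.

The first result characterizes three quantum Shannon capacities, and the corresponding asymptotic preorders, by their asymptotic spectra. It rests on Strassen's spectral theorem, which we prove in about a page by adapting the classical argument that a minimal seminorm is multiplicative.

The second result places the Lov\'asz theta function, the complement of the projective rank and the real and complex fractional Haemers bounds in the quantum asymptotic spectrum of graphs. It also excludes the fractional clique cover number and the fractional Haemers bounds over certain finite fields. We obtain all four memberships from one argument about idempotent matrices, and both exclusions from one Frankl--Wilson graph. Our exclusion needs no Hadamard matrix and holds for every field of positive characteristic.
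\end{abstract}

\section{Introduction}

This paper concerns the duality theory of zero-error communication with entanglement. Without entanglement, the zero-error capacity of a channel with confusability graph $G$ is governed by the \emph{Shannon capacity}~\cite{Sha}
\[
\Theta(G)=\sup_{n\ge1}\alpha(G^{\boxtimes n})^{1/n}.
\]
Zuiddam~\cite{Zui} deduced from Strassen's spectral theorem~\cite{Str} that $\Theta$ is the pointwise minimum of the \emph{asymptotic spectrum} $\bX(\cG,\le)$. This is the set of normalized graph parameters that are additive, multiplicative and monotone under cohomomorphisms. Among them are the Lov\'asz theta function $\vartheta$, the complement of the projective rank $\overline{\xi}_f$, the fractional Haemers bounds $\cH_f^\F$ and the fractional clique cover number $\overline{\chi}_f$. (Definitions are in Section~\ref{sec:prelim}.)

\subsubsection*{Quantum Shannon capacities}

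Shared entanglement leads to two further preorders on graphs, the quantum preorder $\le_q$~\cite{MR} and the entanglement-assisted preorder $\le_*$~\cite{CMR}. The latter is also defined on the semiring $\cS$ of non-commutative graphs, which describe quantum channels~\cite{DSW,Sta}. The associated capacities are denoted by $\Theta_q$ and $\Theta_*$. Li and Zuiddam~\cite{LZ} extended the duality to these three settings and studied which of the classical parameters are $\le_q$-monotone.

\subsubsection*{Overview of our results}

We reprove both main results of~\cite{LZ}. The first is the duality.

\begin{theorem}[\cite{LZ}]\label{thm:dual}
The preorders $\le_q$ and $\le_*$ on $\cG$ and the preorder $\le_*$ on $\cS$ are Strassen preorders. For every graph $G$ and every non-commutative graph $S$,
\[
\Theta_q(G)=\min_{\phi\in\bX(\cG,\le_q)}\phi(G),\qquad
\Theta_*(G)=\min_{\phi\in\bX(\cG,\le_*)}\phi(G),\qquad
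\Theta_*(S)=\min_{\phi\in\bX(\cS,\le_*)}\phi(S).
\]
In each setting, $a\lesssim b$ holds in the asymptotic preorder if and only if $\phi(a)\le\phi(b)$ for all $\phi$ in the corresponding spectrum.
\end{theorem}

The second concerns the elements of the quantum spectrum.

\begin{theorem}\label{thm:points}
\leavevmode
\begin{enumerate}
\item The parameters $\vartheta$, $\overline{\xi}_f$, $\cH_f^\R$ and $\cH_f^\C$ belong to $\bX(\cG,\le_q)$.
\item The parameter $\overline{\chi}_f$ does not belong to $\bX(\cG,\le_q)$. For every field $\F$ of positive characteristic, $\cH_f^\F$ belongs to $\bX(\cG,\le)$ but not to $\bX(\cG,\le_q)$. In particular, $\bX(\cG,\le_q)\subsetneq\bX(\cG,\le)$.
\end{enumerate}
\end{theorem}

In~\cite{LZ} the exclusion of $\cH_f^\F$ is stated for $\F=\F_p$, where $p$ is an odd prime for which a Hadamard matrix of size $4p$ exists. Otherwise Theorem~\ref{thm:points} is theirs.

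Haemers~\cite{Hae} showed that the complement $G$ of the Schl\"afli graph has real Haemers bound at most $7$, while $\vartheta(G)=9$. Part~(i) therefore gives $\Theta_q(G)<\vartheta(G)$, so the conjectures $\Theta_q=\Theta_*$ and $\Theta_*=\vartheta$ are incompatible, as observed in~\cite{LZ}. (Li~\cite{Li} has recently disproved the second one.) We do not revisit the other results of~\cite{LZ}, such as the surjection between the two entanglement-assisted spectra.

\subsubsection*{Comparison with earlier proofs}

Our proofs of Theorems~\ref{thm:dual} and~\ref{thm:points} use only elementary algebra, limits and Zorn's lemma. There are three simplifications.

\begin{itemize}
\item \emph{Duality.} In~\cite{LZ}, Strassen's theorem is quoted. Strassen derived it from the Kadison--Dubois theorem. The direct proofs in~\cite{phd,WZ} establish closure and cancellation properties of the asymptotic preorder, extend it to a total preorder, construct a homomorphism from that, and use compactness to obtain the capacity formula. See also Schrijver's notes~\cite{Sch}, and Fritz's proofs by Hahn--Banach separation~\cite{Fri1} and by total preorders on semifields~\cite{Fri2}.

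We work with real-valued functions from the start. One explicit limit (Lemma~\ref{lem:tilt}) replaces the extension of preorders, and no additive cancellation or topology is needed. This limit and the use of minimality are borrowed from the theory of seminormed rings~\cite[Section~1.3.2]{BGR}, \cite[Chapter~1]{Ber}. We have not seen them applied to Strassen's theorem. Passing to fractions, and cancelling powers there, follows Fritz~\cite{Fri1,Fri2}.

\item \emph{Membership.} The proof in~\cite{LZ} quotes the additivity and multiplicativity of each parameter~\cite{Lov,CMR,BC,Zui} and the monotonicity of $\vartheta$ and $\overline\xi_f$~\cite{MR}. It treats $\cH_f^\C$ by a block matrix computation. We describe $\cH_f^\F$ as the analogue of $\overline\xi_f$ for arbitrary idempotents. One argument then gives all three properties for all four parameters, without semidefinite duality.

Here monotonicity is the composition argument of~\cite{MR}. Merging the fibres of a product is the idea of Bukh and Cox~\cite{BC}. Fritz~\cite{Fri3} developed it into a unified treatment of the classical spectral points through auxiliary families of graphs. For orthogonal projectors, similar arguments appear in~\cite{MD,Li}.

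\item \emph{Exclusion.} The proof in~\cite{LZ} imports two separations, one from~\cite{MR} and one from Bri\"et, Buhrman and Gijswijt~\cite{BBG}. The latter packs many copies of a Hadamard basis into a vertex-transitive graph. We use essentially the same graph and its rank bound, both due to Frankl and Wilson~\cite{FW}. We replace the packing by the Fourier quantum colouring of~\cite{AHKS}, which gives both exclusions at once. For $\Theta_*$, Hadamard matrices were avoided earlier by means of remote state preparation~\cite{BBLPS}.
\end{itemize}
To verify the Strassen axioms we use the constructions of~\cite{LZ,MR,Sta} in condensed form, with a trace inequality in place of the $\le_*$-monotonicity of $\vartheta$.

\subsubsection*{Organization of this paper}

Section~\ref{sec:prelim} contains the definitions, and Section~\ref{sec:strassen} the proof of Strassen's theorem. Section~\ref{sec:graphs} proves Theorem~\ref{thm:dual} for graphs and Theorem~\ref{thm:points}. The latter does not depend on Section~\ref{sec:strassen}. Section~\ref{sec:nc} proves Theorem~\ref{thm:dual} for non-commutative graphs.

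\section{Preliminaries}\label{sec:prelim}

All vector spaces are finite-dimensional. A \emph{projector} is a self-adjoint idempotent.

\subsection{Strassen preorders and asymptotic spectra}

A preorder $\le$ on a commutative semiring $\cR$ is a \emph{Strassen preorder} if
\begin{enumerate}[label=(S\arabic*)]
\item it induces the usual order on $\N$,
\item $a\le b$ implies $a+c\le b+c$ and $ac\le bc$,
\item for every $a\ne0$ there is an $r\in\N$ with $a\le r$ and $1\le ra$.
\end{enumerate}
Given (S1) and (S2), condition (S3) is equivalent to the one in~\cite{LZ}, that for all $a$ and all $b\neq0$ some $r\in\N$ satisfies $a\le rb$.

The \emph{asymptotic spectrum} $\bX(\cR,\le)$ consists of the monotone semiring homomorphisms $\cR\to\R_{\ge0}$. The \emph{subrank} and the \emph{asymptotic subrank} are
\[
\mathrm{Q}(a)=\max\{m\in\N: m\le a\},\qquad \aQ(a)=\sup_{n\ge1}\mathrm{Q}(a^n)^{1/n}.
\]
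We write $a\lesssim b$ if $a^n\le x_nb^n$ for all $n\geq 1$, for some positive integers $x_n$ with $\inf_n x_n^{1/n}=1$.

\subsection{Graphs and their preorders}

Graphs are finite and simple. We write $g\perp g'$ if the vertices $g,g'$ are distinct and non-adjacent. In the strong product $G\boxtimes H$ we have $(g,h)\perp(g',h')$ exactly when $g\perp g'$ or $h\perp h'$. Under disjoint union $\sqcup$ and $\boxtimes$, the isomorphism classes of graphs form a commutative semiring $\cG$, in which the number $n$ is the edgeless graph $\overline{K_n}$.

\begin{definition}[\cite{MR,CMR}]
A \emph{witness} for $G\le_*H$ consists of positive semidefinite complex $k\times k$ matrices $\rho\ne0$ and $\rho_g^h$, for $g\in V(G)$ and $h\in V(H)$, such that
\[
\sum_h\rho_g^h=\rho\ \text{ for all }g,\qquad
\rho_g^h\rho_{g'}^{h'}=0\ \text{ whenever $g\perp g'$ and $h\not\perp h'$}.
\]
We write $G\le_qH$ if there is a witness made of projectors with $\rho=I$, and $G\le H$ if moreover $k=1$.
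\end{definition}

Thus $G\le H$ says that some map $V(G)\to V(H)$ preserves $\perp$. The capacities $\Theta$, $\Theta_q$ and $\Theta_*$ are the asymptotic subranks for $\le$, $\le_q$ and $\le_*$.

\subsection{Upper bounds on the Shannon capacity}

The following parameters are taken to be $0$ on the graph without vertices.
\begin{itemize}[itemsep=1pt]
\item $\vartheta(G)$ is the infimum of $\max_g\langle c,u_g\rangle^{-2}$ over real unit vectors $c$ and $u_g$ with $\langle u_g,u_{g'}\rangle=0$ for $g\perp g'$~\cite{Lov}.
\item $\overline\xi_f(G)$ is the infimum of $r/d$ over families of rank-$d$ projectors $P_g$ on $\C^r$ with $P_gP_{g'}=0$ for $g\perp g'$~\cite{MR}.
\item $\cH_f^\F(G)$ is the infimum of $\rk(M)/d$ over block matrices $M=(M_{g,g'})$ over $\F$ with $M_{g,g}=I_d$ and $M_{g,g'}=0$ for $g\perp g'$~\cite{Bla,BC}. Fixing $d=1$ gives the Haemers bound.
\item $\overline\chi_f(G)$ is the maximum of $\sum_g t_g$ over weights $t_g\ge0$ whose sum on each clique is at most $1$.
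\end{itemize}

\subsection{Non-commutative graphs}

A \emph{non-commutative graph}, or \emph{nc-graph}, on a complex Hilbert space $A$ is a subspace $S\subseteq\cL(A)$ that contains $I$ and is closed under adjoints. Up to unitary equivalence, nc-graphs form a commutative semiring $\cS$ under $\oplus$ and $\otimes$. The number $n$ is the space $\overline{\cK_n}$ of diagonal $n\times n$ matrices. Orthogonality of operators refers to the Hilbert--Schmidt inner product.

\begin{definition}[\cite{Sta,LZ}]
For nc-graphs $S\subseteq\cL(A)$ and $T\subseteq\cL(B)$, we write $S\le_*T$ if there are a positive definite state $\rho$ on a space $A_0$ and operators $E_i:A\otimes A_0\to B$ such that
\[
\sum_iE_i^\dagger E_i=I,\qquad E_i(S^\perp\otimes\rho)E_j^\dagger\perp T\ \text{ for all }i,j.
\]
\end{definition}

An entanglement-assisted \emph{code} for $S$ with $m$ messages~\cite{DSW} consists of a positive definite state $\rho$ on $A_0$, which is the sender's half of the shared state, and encoding operators $E_{g,i}:A_0\to A$ for $g\in[m]$, such that
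\[
\sum_iE_{g,i}^\dagger E_{g,i}=I\ \text{ for all }g,\qquad E_{g,i}\,\rho\,E_{g',j}^\dagger\perp S\ \text{ for }g\ne g'.
\]
Such a code exists if and only if $\overline{\cK_m}\le_*S$. Indeed, a code gives the operators $\bra g\otimes E_{g,i}$, and conversely we may put $E_{g,i}=E_i(\ket g\otimes I)$. Hence the capacity $\Theta_*(S)$, the regularized maximum number of messages, is the asymptotic subrank of $S$.

\section{Strassen's spectral theorem via minimal gauges}\label{sec:strassen}

In this section we prove the following theorem.

\begin{theorem}[\cite{Str,phd}]\label{thm:strassen}
Let $\le$ be a Strassen preorder on a commutative semiring $\cR$, let $\bX=\bX(\cR,\le)$, and let $a,b\in\cR$.
\begin{enumerate}
\item We have $a\lesssim b$ if and only if $\phi(a)\le\phi(b)$ for all $\phi\in\bX$.
\item If $a=0$, or $1\le a\le1$, or $2\le a^j$ for some $j$, then $\aQ(a)=\min_{\phi\in\bX}\phi(a)$.
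\end{enumerate}
\end{theorem}

We first pass to fractions. Every $a\in\cR$ satisfies $0\le a$, and $a\neq0$ holds exactly when $1\le ra$ for some $r\in\N$. So the nonzero elements are closed under sums and products, and $a\le0$ forces $a=0$. Add and multiply fractions of nonzero elements by the usual rules, and put
\[
a/b\preceq a'/b'\quad\text{if}\quad ab'c\le a'bc\ \text{ for some }c\ne0.
\]
This is a preorder compatible with both operations. Identify $x$ and $y$ when $x\preceq y\preceq x$, and call the result $\K$. The commutative, associative and distributive laws hold in $\K$, every element is invertible, and $x\preceq x+y$. We write $a$ for $a/1$.

For nonzero $a,b\in\cR$,
\begin{equation}\label{eq:cat}
a\preceq b\quad\Longrightarrow\quad\text{there is a $C\in\N$ with $a^n\le Cb^n$ for all $n$.}
\end{equation}
Indeed, if $ac\le bc$, $c\le r$ and $1\le rc$, then $a^n\le ra^nc\le rb^nc\le r^2b^n$. By \eqref{eq:cat} and (S1), $\K$ contains $\Q_{>0}$ with its usual order. By (S3), each element of $\K$ lies between two positive rationals.

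\begin{definition}
A \emph{gauge} is a monotone function $f:\K\to\R$ that fixes $\Q_{>0}$ pointwise and satisfies
\[
f(x+y)\le f(x)+f(y),\qquad f(xy)\le f(x)f(y),\qquad f(x^2)=f(x)^2 .
\]
\end{definition}

A gauge is positive, by monotonicity. It satisfies $f(rx)=rf(x)$ for $r\in\Q_{>0}$, by submultiplicativity applied with $r$ and with $1/r$. The basic example is
\[
\nu(x)=\inf\{r\in\Q_{>0}:x\preceq r\}.
\]
Only the inequality $\nu(x)^2\le\nu(x^2)$ needs an argument. If $x^2\preceq r^2$, then $x(x+r)\preceq r(x+r)$, and so $x\preceq r$.

\begin{lemma}\label{lem:tilt}
Let $f$ be a gauge and $y\in\K$. Then
\[
f_y(x)=\lim_{n\to\infty}\frac{f(xy^n)}{f(y)^n}
\]
defines a gauge with $f_y\le f$ and $f_y(xy)=f_y(x)f(y)$ for all $x$.
\end{lemma}

\begin{proof}
The sequence starts at $f(x)$ for $n=0$ and is nonincreasing, so the limit exists and $f_y\le f$. Shifting $n$ by one gives the last identity. Monotonicity and subadditivity pass to the limit. Letting $n$ run over powers of two gives $f_y(r)=r$ for $r\in\Q_{>0}$. Finally, $f(xx'y^{2n})\le f(xy^n)f(x'y^n)$, with equality if $x=x'$. This gives the two remaining axioms.
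\end{proof}

\begin{proposition}\label{prop:attain}
For every $z\in\K$ there is an additive and multiplicative gauge $\phi$ with $\phi(z)=\nu(z)$.
\end{proposition}

\begin{proof}
The pointwise infimum of a nonempty chain of gauges is a gauge. By Zorn's lemma there is a minimal gauge $\phi\le\nu_z$. Minimality gives $\phi_y=\phi$ for every $y$, so $\phi$ is multiplicative by Lemma~\ref{lem:tilt}. Since $\phi(z)\le\nu_z(z)=\nu(z)$ and $\phi(1/z)\le\nu_z(1/z)=1/\nu(z)$, we get $\phi(z)=\nu(z)$.

Now apply $\phi$ to $\binom nk x^ky^{n-k}\preceq(x+y)^n$ and sum over $k$. This gives
\[
(\phi(x)+\phi(y))^n\le(n+1)\,\phi(x+y)^n .
\]
Taking $n$th roots and letting $n\to\infty$ shows that $\phi$ is superadditive, hence additive.
\end{proof}

Each such $\phi$ gives an element of $\bX$ when we evaluate it on $\cR$ and put $\phi(0)=0$.

\begin{proof}[Proof of Theorem~\ref{thm:strassen}]
(i) If $a^n\le x_nb^n$, then $\phi(a)\le x_n^{1/n}\phi(b)$, which proves one direction. For the other we may assume $a\ne0$. Then $b\ne0$, because Proposition~\ref{prop:attain} supplies a $\phi$ with $\phi(a)>0$. Taking $z=a/b$ in the proposition gives $\nu(a/b)\le1$. For each $k\geq1$ we thus have $\nu(a^k/b^k)<2$, and so $a^k\preceq2b^k$. By \eqref{eq:cat}, $a^{kn}\le C_k2^nb^{kn}$ for all $n$. Let $x_n$ be the least positive integer with $a^n\le x_nb^n$. Then $\inf_nx_n^{1/n}\le2^{1/k}$ for every $k$, so $a\lesssim b$.

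(ii) As $\bX$ is nonempty, both sides are $0$ in the first case and $1$ in the second. Let $2\le a^j$. Clearly $\aQ(a)\le\phi(a)$ for all $\phi\in\bX$. Take $\phi$ from Proposition~\ref{prop:attain} for $z=1/a$, and note that $\phi(a)>1$. For $k\ge1$, let $m$ be the largest integer strictly below $\phi(a)^k$. Then $\nu(a^{-k})\le\phi(a)^{-k}<1/m$, so $m\preceq a^k$. By \eqref{eq:cat} and $C\le2^C\le a^{jC}$,
\[
m^n\le Ca^{kn}\le a^{kn+jC}\quad\text{for all }n.
\]
Hence $\aQ(a)\ge m^{1/k}$, and this tends to $\phi(a)$ as $k\to\infty$.
\end{proof}

\section{Dual characterization and spectral points for graphs}\label{sec:graphs}

\subsection{Quantum and entanglement-assisted Shannon capacity}

\begin{lemma}\label{lem:graphs}
Both $\le_q$ and $\le_*$ are Strassen preorders on $\cG$.
\end{lemma}

\begin{proof}
Both relations contain $\le$. They are therefore reflexive and contain the order of $\N$. They satisfy (S3), since $1\le G\le|V(G)|$ for $G\neq0$.

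For transitivity, compose witnesses $(\rho_g^h)$ and $(\sigma_h^\ell)$ to $\tau_g^\ell=\sum_h\rho_g^h\otimes\sigma_h^\ell$. Then $\sum_\ell\tau_g^\ell=\rho\otimes\sigma$. If $g\perp g'$ and $\ell\not\perp\ell'$, then each term $\rho_g^h\rho_{g'}^{h'}\otimes\sigma_h^\ell\sigma_{h'}^{\ell'}$ of $\tau_g^\ell\tau_{g'}^{\ell'}$ vanishes: the second factor is zero if $h\perp h'$, and the first is zero otherwise. Projectors that sum to $I$ annihilate each other, so for $\le_q$ the $\tau_g^\ell$ are projectors.

For (S2), take a witness from $G$ to $H$ and a graph $L$. From $G\sqcup L$ to $H\sqcup L$, keep the $\rho_g^h$ and put $\rho_\ell^\ell=\rho$ for $\ell\in V(L)$. From $G\boxtimes L$ to $H\boxtimes L$, put $\rho_{(g,\ell)}^{(h,\ell)}=\rho_g^h$. All other matrices are zero.

For (S1), take a witness for $\overline{K_m}\le_*\overline{K_n}$, and let $\Pi_g^h$ be the projector onto the image of $\rho_g^h$. For fixed $h$ these projectors are mutually orthogonal. As $\rho-\rho_g^h$ is positive semidefinite,
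\[
m\Tr\rho=\sum_{g,h}\Tr(\Pi_g^h\rho_g^h)\le\sum_{g,h}\Tr(\Pi_g^h\rho)\le n\Tr\rho .
\]
Thus $m\le n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dual} for graphs]
A graph $G\ne0$ satisfies $1\le G\le1$ if it is complete, and $2\le G$ otherwise. Apply Lemma~\ref{lem:graphs} and Theorem~\ref{thm:strassen}.
\end{proof}

\subsection{Elements of the quantum asymptotic spectrum}

Let $\phi$ be one of $\vartheta$, $\overline\xi_f$ and $\cH_f^\F$, where $\F$ is any field. We attach to $\phi$ a class of spaces, of \emph{admissible} operators and of \emph{weights}.
\begin{center}
\begin{tabular}{llll}
\toprule
$\phi$ & space $W$ & admissible $P$ & weight $w(P)$\\
\midrule
$\vartheta$ & real Hilbert space & projectors & $\Tr(DP)$, with $D$ positive semidefinite\\
$\overline\xi_f$ & complex Hilbert space & projectors & $\rk(P)/d$, with $d$ a positive integer\\
$\cH_f^\F$ & vector space over $\F$ & idempotents & $\rk(P)/d$, with $d$ a positive integer\\
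\bottomrule
\end{tabular}
\end{center}
In each case, a sum of admissible operators that annihilate each other is admissible, and $w$ is additive on such sums. In particular $w(P)\le w(P)+w(I-P)=w(I)$. Two weights $w,w'$ have a tensor product, given by $D\otimes D'$ or by $dd'$, whose value on $P\otimes P'$ is $w(P)w'(P')$.

\begin{definition}
A \emph{system} for $G$ consists of a space $W$, a weight $w$ and admissible operators $P_g$ on $W$ such that
\[
w(P_g)\ge1\ \text{ for all }g\in V(G),\qquad P_gP_{g'}=0\ \text{ whenever }g\perp g'.
\]
Its \emph{cost} is $w(I)$.
\end{definition}

For $\vartheta$, the next lemma is due to Schrijver, as reported by Dalai~\cite{Dal}. For $\cH_f^\F$ it rephrases the rank factorization used in~\cite{BC}.

\begin{lemma}\label{lem:cost}
The value $\phi(G)$ is the infimum of the costs of the systems for $G$.
\end{lemma}

\begin{proof}
Let $\phi=\vartheta$. Vectors $c,u_g$ of value $t$ give the system $P_g=u_gu_g^T$, $D=tcc^T$ of cost $t$. Conversely, given a system, normalize $D^{1/2}$ and $P_gD^{1/2}$ to unit vectors $c$ and $u_g$ for the trace inner product. Then $\langle u_g,u_{g'}\rangle=0$ for $g\perp g'$, and $\langle c,u_g\rangle^{-2}=\Tr D/\Tr(DP_g)\le w(I)$.

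In the other two cases, write $P_g$ as a sum of admissible rank-one operators that annihilate each other, and keep only $d$ of them. This preserves the zero products, so we may require $\rk P_g=d$. The claim for $\overline\xi_f$ is now its definition.

For $\cH_f^\F$, the idempotents of rank $d$ on $\F^r$ are the products $P_g=A_gB_g$ of an $r\times d$ and a $d\times r$ matrix with $B_gA_g=I_d$. Moreover, $P_gP_{g'}=0$ is equivalent to $B_gA_{g'}=0$. The claim follows because a block matrix has rank at most $r$ exactly when it factors as $M_{g,g'}=B_gA_{g'}$ with matrices of these sizes.
\end{proof}

The main step is to merge a set of vertices into a single operator. We write $L[X]$ for the subgraph of $L$ induced on $X$.

\begin{lemma}\label{lem:merge}
Given a system for a graph $L$, there are admissible operators $Q_X$, for $X\subseteq V(L)$, such that
\begin{enumerate}
\item $Q_XQ_Y=0$ whenever $x\perp y$ for all $x\in X$ and $y\in Y$,
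\item $w(Q_X)\ge\phi(L[X])$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U_X=\sum_{x\in X}\im P_x$ and $N_X=\bigcap_{x\in X}\ker P_x$. We will choose $Q_X$ with image in $U_X$ and with kernel containing $N_X$. This gives (i), because in that situation $U_Y\subseteq N_X$. We now fix $X$ and drop the subscript.

In the two Hilbert space cases $N=U^\perp$, and we let $Q$ be the projector onto $U$. Restricting the $P_x$ to $U$, and compressing $D$ to $U$ in the case of $\vartheta$, gives a system for $L[X]$ of cost $w(Q)$.

For $\cH_f^\F$, write $U=U'\oplus(U\cap N)$. Since $U'\cap N=0$, some idempotent $Q$ has image $U'$ and kills $N$. Then $(I-Q)U\subseteq N$, and therefore
\[
P_xQP_y=P_xP_y\quad\text{for all }x,y\in X.
\]
So the operators $P'_x=QP_x|_{U'}$ on $U'$ satisfy $P_x'P_y'=QP_xP_y|_{U'}$. They are thus idempotents with the required zero products. Also $\rk P'_x\ge\rk P_x$, since $P_x=P_x(QP_xQ)P_x$. They form a system for $L[X]$ of cost $\dim(U')/d=w(Q)$.
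\end{proof}

\begin{proposition}\label{prop:member}
The parameters $\vartheta$, $\overline\xi_f$, $\cH_f^\R$ and $\cH_f^\C$ belong to $\bX(\cG,\le_q)$. For every field $\F$, the parameter $\cH_f^\F$ belongs to $\bX(\cG,\le)$.
\end{proposition}

\begin{proof}
We use Lemma~\ref{lem:cost} throughout. It gives $\phi(K_1)=1$, and $\phi(G)\ge1$ for $G\ne0$. We may assume below that $G,H\neq0$.

\emph{Additivity.} The direct sum of two systems shows that $\phi(G\sqcup H)\le\phi(G)+\phi(H)$. (For rank weights, first tensor with identity matrices to make the denominators equal.) Conversely, in any system for $G\sqcup H$, Lemma~\ref{lem:merge} gives
\[
w(I)\ge w(Q_{V(G)})+w(Q_{V(H)})\ge\phi(G)+\phi(H).
\]

\emph{Multiplicativity.} The tensor product of two systems shows that $\phi(G\boxtimes H)\le\phi(G)\phi(H)$. Conversely, take a system for $G\boxtimes H$. Put $Q_g=Q_{\{g\}\times V(H)}$ and $t=\min_gw(Q_g)$, so that $t\ge\phi(H)$. The function $w/t$ is again a weight; for rank weights its denominator is $\min_g\rk Q_g$. With this weight the $Q_g$ form a system for $G$. Hence $w(I)\ge t\,\phi(G)\ge\phi(G)\phi(H)$.

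\emph{Monotonicity.} A witness for $G\le_qH$ can be taken real, by viewing a complex Hilbert space as a real one. A witness for $G\le H$ has entries $0$ and $1$. So in every case of the proposition we have a $k\times k$ witness $(E_g^h)$ over the ground field. Given a system $(W,w,(P_h))$ for $H$, put
\[
P'_g=\sum_hE_g^h\otimes P_h ,
\]
and let $w'$ be the tensor product of the weights $\rk(\cdot)/k$ and $w$. (For $\vartheta$, the first of these is given by $D=I/k$.) The summands of $P_g'$ annihilate each other. So $P'_g$ is admissible, and
\[
w'(P'_g)=\sum_h\frac{\rk E_g^h}{k}\,w(P_h)\ge1 .
\]
For $g\perp g'$, each term $E_g^hE_{g'}^{h'}\otimes P_hP_{h'}$ of $P'_gP'_{g'}$ has a zero factor. We have found a system for $G$ of cost $w'(I)=w(I)$, so $\phi(G)\le\phi(H)$.
\end{proof}

\subsection{Parameters outside the quantum asymptotic spectrum}

Let $\F$ have characteristic $p>0$, and let $m\ge9$ be a power of $p$. Put $n=4m$ and $r=\binom{n}{m-1}$. Let $V$ be the set of $(2m-1)$-element subsets of $[n]$, and let $G$ be the graph on $V$ in which $x$ and $y$ are adjacent when $|x\cap y|=m-1$.

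\begin{lemma}\label{lem:FW}
We have
\begin{enumerate}
\item $\overline G\le_q\overline{K_n}$,
\item $\cH_f^\F(G)\le r$ and $\alpha(G)\le r$,
\item $|V|/r>n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $v_1,\dots,v_n$ be the Fourier basis of $\C^n$, whose entries all have modulus $n^{-1/2}$. Let $Z_x$ be the diagonal matrix with entries $-1$ on $x$ and $1$ elsewhere. Let $E_x^j$ be the projector onto $Z_xv_j$, so that $\sum_jE_x^j=I$. If $x$ and $y$ are adjacent in $G$, then $|x\triangle y|=2m$, and
\[
\langle Z_xv_j,Z_yv_j\rangle=(n-2|x\triangle y|)/n=0 .
\]
Hence $E_x^jE_y^j=0$, as required.

(ii) Consider the matrix $M_{x,y}=\binom{|x\cap y|}{m-1}$ over $\F$. It equals $BB^T$, where $B$ is the $|V|\times r$ matrix that records which $(m-1)$-sets lie in which vertices. So $\rk M\le r$. The entry $M_{x,y}$ is zero if $|x\cap y|<m-1$. For $0\le s\le m-1$, the identity $(1+z)^{m+s}=(1+z^m)(1+z)^s$ in $\F[z]$ gives $\binom{m+s}{m-1}=\binom s{m-1}$ in $\F$. This is $1$ for $s=m-1$ and $0$ otherwise. Thus $M_{x,x}=1$, and $M_{x,y}=0$ for $x\perp y$. This proves the first bound. The second follows because an independent set indexes an identity submatrix of $M$.

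(iii) Since $m\ge9$,
\[
\frac{|V|}{r}=\prod_{i=1}^m\frac{2m+1+i}{m-1+i}\ge(3/2)^m>4m. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:points}]
The membership statements are Proposition~\ref{prop:member}. The inclusion $\bX(\cG,\le_q)\subseteq\bX(\cG,\le)$ holds because $\le$ implies $\le_q$.

For the exclusions we use Lemma~\ref{lem:FW}. Cliques of $\overline G$ have at most $r$ vertices, so the constant weight $1/r$ gives $\overline\chi_f(\overline G)\ge|V|/r$. The diagonal of $G\boxtimes\overline G$ is an independent set, so Proposition~\ref{prop:member} gives
\[
|V|\le\cH_f^\F(G)\,\cH_f^\F(\overline G)\le r\,\cH_f^\F(\overline G).
\]
Thus $\overline\chi_f$ and $\cH_f^\F$ both exceed $n$ on $\overline G$, while both equal $n$ on $\overline{K_n}$. As $\overline G\le_q\overline{K_n}$, neither is $\le_q$-monotone.
\end{proof}

\section{Dual characterization for non-commutative graphs}\label{sec:nc}

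We first remove the orthogonal complement from the definition of $\le_*$. For a state $\rho$ on $A_0$, let $\Phi_\rho:\cL(A\otimes A_0)\to\cL(A)$ be the linear map with $\Phi_\rho(X\otimes Y)=\Tr(\rho Y)X$. Then
\[
\Tr\bigl(E_j(X\otimes\rho)E_i^\dagger Y\bigr)=\Tr\bigl(X\,\Phi_\rho(E_i^\dagger YE_j)\bigr).
\]
Since $S^\perp$ and $T$ are closed under adjoints, the orthogonality condition in $S\le_*T$ is equivalent to
\begin{equation}\label{eq:slice}
\Phi_\rho(E_i^\dagger TE_j)\subseteq S\quad\text{for all }i,j.
\end{equation}

\begin{lemma}\label{lem:nc}
The relation $\le_*$ is a Strassen preorder on $\cS$. Every nonzero nc-graph $S$ satisfies $1\le_*S\le_*1$ or $2\le_*S$.
\end{lemma}

\begin{proof}
Taking $A_0=\C$ and a single isometry in \eqref{eq:slice} gives $S\le_*S$, gives $1\le_*S$ for $S\ne0$, and gives $\overline{\cK_m}\le_*\overline{\cK_n}$ for $m\le n$.

For transitivity, let $(\rho,E_i)$ witness $S\le_*T$ and let $(\sigma,F_k)$ witness $T\le_*T'$. Use the state $\rho\otimes\sigma$ and the operators $F_k(E_i\otimes I)$. For $Z\in T'$, the expression in \eqref{eq:slice} becomes $\Phi_\rho\bigl(E_i^\dagger\,\Phi_\sigma(F_k^\dagger ZF_l)\,E_j\bigr)$, which lies in $S$.

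For (S2), let $(\rho,E_i)$ witness $S\le_*T$, and let $Y\in T$ and $Z\in S'$. With the operators $I\otimes E_i$, the maps in \eqref{eq:slice} send $Z\otimes Y$ to $Z\otimes\Phi_\rho(E_i^\dagger YE_j)$. Hence $S'\otimes S\le_*S'\otimes T$. Next use the operators $E_i\oplus0$ and $0\oplus(I\otimes\bra x)$, where $\ket x$ runs over an orthonormal basis of $A_0$. Now $Y\oplus Z$ is sent to $\Phi_\rho(E_i^\dagger YE_j)\oplus0$ or to a scalar multiple of $0\oplus Z$. Hence $S\oplus S'\le_*T\oplus S'$.

For (S3) we use teleportation. Let $n=\dim A$, $A_0=A$ and $\rho=I/n$. Let $\ket{\Omega_1},\dots,\ket{\Omega_{n^2}}$ be the Bell basis of $A\otimes A_0$, and take the single unitary $E=\sum_k\ket k\!\bra{\Omega_k}$. Each $\ket{\Omega_k}$ is maximally entangled, so $\Phi_\rho(E^\dagger\ket k\!\bra kE)=I/n^2\in S$. Thus $S\le_*n^2$.

For (S1), take a code for $\overline{\cK_n}$ with $m$ messages, and put
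\[
\rho_g^h=\sum_i\rho^{1/2}E_{g,i}^\dagger\ket h\!\bra hE_{g,i}\,\rho^{1/2}\qquad(g\in[m],\ h\in[n]).
\]
Then $\sum_h\rho_g^h=\rho$. For $g\ne g'$ we have $\bra hE_{g,i}\,\rho\,E_{g',j}^\dagger\ket h=0$, and so $\rho_g^h\rho_{g'}^h=0$. This is a witness for $\overline{K_m}\le_*\overline{K_n}$, and Lemma~\ref{lem:graphs} gives $m\le n$.

Finally, let $S\ne0$. If $S=\cL(A)$, then \eqref{eq:slice} holds for any channel from $A$ to $\C$, so $S\le_*1$. Otherwise $S^\perp$ contains a Hermitian $X$ with $\Tr|X|=1$. Let $A_0=\im X$, and let $\rho$ be the restriction of $|X|$ to $A_0$. Let $E_1:A_0\to A$ be the inclusion and $E_2=\operatorname{sgn}(X)E_1$. These are isometries with $E_1\rho E_2^\dagger=E_2\rho E_1^\dagger=X\perp S$. They form a code with two messages (compare~\cite{DSW}), so $2\le_*S$.
\end{proof}

Lemma~\ref{lem:nc} and Theorem~\ref{thm:strassen} give Theorem~\ref{thm:dual} for nc-graphs, which completes its proof.

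\end{document}
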